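\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\operatorname{ReLU}}

\title{A Short Proof that Patch-level Routing in\\ Mixture-of-Experts is Sample-efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patch-level mixture-of-experts (pMoE) shows each expert only $l$ of the $n$ patches of an input. Chowdhury, Zhang, Wang, Liu and Chen (2023) proved that, once the routers are trained, two-layer convolutional experts generalize with sample size and width polynomial in $l$. Their bounds for a single convolutional neural network (CNN) are the same polynomials in $n$. We give a short, self-contained proof of both statements. Perturbing the initial weights along a sine wave produces an explicit network that responds to the label-defining patterns and is exponentially insensitive to all others. A standard potential function then shows that the last iterate of stochastic gradient descent (SGD) does nearly as well as this network. The argument allows any batch size, lowers the exponents, and does not need the irrelevant patterns to form clusters.
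\end{abstract}

\section{Introduction}

Mixture-of-experts layers save computation by applying each expert to only part of the data. In patch-level routing, every expert has a router that scores the $n$ patches of the input and passes on the best $l$. \citet{chowdhury2023} gave the first generalization guarantee for this architecture, on data in which one patch determines the label. Their main theorem (Theorem 4.2 there, stated in full as Theorem F.3) treats separately trained routers and experts. Their Theorem 4.3 is the companion bound for a CNN.

Their proof, which adapts \citet{li2018learning}, shows that a large error forces a large gradient. It couples the gradient to a pseudo-gradient and bounds the latter from below, using an anti-concentration lemma for differences of convex functions and a union bound over clusters of irrelevant patterns. Because the residuals depend on the initialization, it then makes this bound uniform with an auxiliary sample and a net over all possible residuals. A descent lemma for partly nonsmooth functions completes the argument. This suggests a question:

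\begin{center}
\textit{Can one write down a good network directly, and avoid lower bounds on the gradient?}
\end{center}

We show that one can. Our results are the following.

\textbf{1. An explicit pattern detector.} One Gaussian integral shows that the weight perturbation $w\mapsto\sin(\omega\ip{w}{o})\,o$ isolates a pattern $o$ from every unit vector that is not nearly parallel to it. This replaces the anti-concentration lemma, the clusters, the auxiliary sample and the net.

\textbf{2. One proof for pMoE and CNN.} A single potential function bounds the test error of the last iterate, with high probability, for both models. The only result we quote is the Azuma--Hoeffding inequality.

\textbf{3. Smaller bounds under weaker assumptions.} The theorems below imply the original ones with their original parameters. They also give the smaller bounds in Table~\ref{tab}, which do not involve the number $p$ of clusters.

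\citet{chowdhury2023} also have a conditional result on joint training (their Theorem 4.5), which assumes that the routers behave well. We do not treat that result.

\section{Related Works}

\textbf{Mixture-of-Experts.} Routing of image patches is due to \citet{riquelme2021}, and the expert-choice rule to \citet{zhou2022}. The model, data distribution and algorithms here are those of \citet{chowdhury2023}, and our router lemma is a condensed form of their argument. Later work gives guarantees for pruning and quantizing experts \citep{chowdhury2024,chowdhury2026}. We know of no other proof of the theorem considered here.

\textbf{Optimization and generalization near initialization.} The closest work in method is \citet{ji2020poly}. Building on the separability condition of \citet{nitanda2019}, they compare SGD with a network in which each neuron is displaced by a bounded function of its initial weight. Our comparison network has this form. The use of near-convexity of the loss follows \citet{cao2019}, and counting the neurons that can change sign is standard \citep{li2018learning}. The SGD theorems of Ji and Telgarsky and of Cao and Gu concern fully connected networks and bound the error averaged over the iterates. They also require a good comparison network as an input. Constructing one for patch data is the main step here.

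\textbf{Potential functions and Fourier constructions.} Our potential is the usual one for smooth convex minimization, as presented by \citet{bansal2017}. Stochastic versions appear in \citet{taylor2019}. Sinusoidal weightings of neurons go back to \citet{barron1993}, and \citet{ji2020transport} use them for universal approximation near initialization. We have not seen the dimension-free detector of Lemma~\ref{lem:detector} elsewhere.

\section{Problem Formulation}

A sample $(x,y)\sim\D$ consists of patches $x^{(1)},\dots,x^{(n)}\in\mathbb{R}^d$ and a label $y\in\{+1,-1\}$. The goal is a network $f$ with $yf(x)>0$ for most samples.

\subsection{Neural Network Models}

The pMoE has two experts with $m/2$ neurons each. Expert $s\in\{1,2\}$ has a router $v_s\in\mathbb{R}^d$ and receives the $l$ patches with the largest scores $\ip{v_s}{x^{(j)}}$, with ties broken by any fixed rule. Let $P_i(x)$ list, with multiplicity, the patches received by the expert that contains neuron $i$. The output is
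\begin{equation}\label{eq:model}
f_M(\theta,x)=\sum_{i=1}^m\frac{a_i}{l}\sum_{z\in P_i(x)}\relu(\ip{\theta_i}{z}).
\end{equation}
The CNN $f_C$ is given by the same formula with $l=n$, so that every neuron receives every patch.

\subsection{Training Algorithms}

\noindent(I) \textbf{Routers.} Start from $v_s^{(0)}\sim\mathcal{N}(0,\sigma_r^2I_d)$. Run $T_r$ steps of SGD with batch size $B_r$ and learning rate $\eta_r$ on the loss $-y\ip{v_1-v_2}{\sum_jx^{(j)}}$. Then freeze the routers.

\smallskip
\noindent(II) \textbf{Experts, or CNN.} Draw $a_i\sim\mathcal{N}(0,1)$ and $\theta_i^{(0)}\sim\mathcal{N}(0,I_d/m)$ independently, and keep the $a_i$ fixed. Run $T$ steps of SGD with batch size $B$ and learning rate $\eta$ on $\ell(yf(\theta,x))$, where $\ell(b)=\log(1+e^{-b})$ and $\relu'(0)=1$.

\smallskip
As in the original proofs, every batch is a fresh i.i.d.\ draw from $\D$. The two phases use $N_r=B_rT_r$ and $N=BT$ samples, which are bounded separately.

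\section{Theoretical Results}

\subsection{Key Findings At-a-glance}

\textbf{(I). The experts need only one property of the routing.} The label-defining patch must reach at least half of the neurons. Trained routers ensure this, and a CNN has it automatically.

\textbf{(II). The cost of learning comes from pooling.} Averaging over $l$ patches weakens the signal by a factor $l$. A good network therefore lies at distance $\tilde O(l\sqrt\delta)$ from the rescaled initialization, with $\delta$ as in \eqref{eq:delta}. All bounds for the experts are powers of this distance and of $1/\epsilon$.

\subsection{Data Model Assumptions and Rationale}

All patches are unit vectors, and the two labels are equally likely. Each input has exactly one \textit{class-discriminative} patch, equal to $o_1$ if $y=+1$ and to $o_2$ if $y=-1$. Put $\delta_d=\ip{o_1}{o_2}\in(-1,1)$. The other patches are \textit{class-irrelevant}. They have the same distribution under both labels, and each such patch $q$ satisfies $|\ip{o_s}{q}|\le\delta_r<1$ for $s=1,2$. Define
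\begin{equation}\label{eq:delta}
\delta=1/(1-\max(\delta_d^2,\delta_r^2)).
\end{equation}
Let $l^*$ be such that every input has at most $l^*-1$ irrelevant patches $q$ with $|\ip{o_1-o_2}{q}|>(1-\delta_d)/2$. This is Definition D.3 of \citet{chowdhury2023}.

The original model also confines the irrelevant patterns to $p$ sets of diameter $O(\sqrt{(1-\delta_r^2)/(dp^2)})$. We do not need this, because the response of our detector to a patch depends only on the inner products of that patch with $o_1$ and $o_2$.

\subsection{Main Theoretical Results}

Throughout, $C$ is a sufficiently large absolute constant and $\epsilon,\beta,\beta_r\in(0,1)$.

\begin{lemma}[Routing of the discriminative patches]\label{lem:router}
Let $l\ge l^*$, and suppose that
\[
N_r\ge\frac{Cn^2\log(2/\beta_r)}{(1-\delta_d)^2},\qquad
\eta_rT_r\ge\frac{C\sigma_r\sqrt{d\log(2/\beta_r)}}{1-\delta_d}.
\]
With probability at least $1-\beta_r$, for both $s=1,2$, the trained routers send $o_s$ to expert $s$ in every input that contains $o_s$.
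\end{lemma}

The original router parameters are $B_r=\tilde\Omega(n^2/(1-\delta_d)^2)$, $\eta_r=\Theta(1/n)$, $T_r=\Omega(1/(1-\delta_d))$ and $\sigma_r=\Theta(1/(n^2\sqrt d\log n))$. They satisfy the lemma with $\beta_r=1/\mathrm{poly}(n)$, which is the failure probability stated there.

\begin{theorem}[Generalization of separate-training pMoE]\label{thm:moe}
Let $l\ge l^*$, and train the routers as in Lemma~\ref{lem:router}. Train the experts with any batch size $B\ge1$ and any learning rate $\eta\le1/m$. Put $R=m\eta T$ and $\Lambda=\log(64\,l\delta/(\epsilon\beta))$. If
\begin{equation}\label{eq:cond}
R\ge\frac{Cl^2\delta\Lambda^3}{\epsilon},\qquad
m\ge\frac{CR^4}{\epsilon^2},\qquad
N=BT\ge\frac{CR^2\Lambda}{\epsilon^2},
\end{equation}
then with probability at least $1-\beta_r-\beta$,
\[
\Pb_{(x,y)\sim\D}\big[yf_M(\theta^{(T)},x)>0\big]\ge1-\epsilon .
\]
\end{theorem}

\begin{theorem}[Generalization of CNN]\label{thm:cnn}
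Let $\eta\le1/m$, and suppose that \eqref{eq:cond} holds with $n$ in place of $l$, also in $\Lambda$. With probability at least $1-\beta$,
\[
\Pb_{(x,y)\sim\D}\big[yf_C(\theta^{(T)},x)>0\big]\ge1-\epsilon .
\]
\end{theorem}

\begin{table}[t]
\centering
\caption{Sufficient parameters for test error $\epsilon$, up to logarithmic factors. The last row takes $\eta=1/m$. For the CNN, replace $l$ by $n$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & Width $m$ & Samples $N$ & Batch $B$ & Steps $T$\\
\midrule
\citet{chowdhury2023} & $l^{10}p^{12}\delta^6/\epsilon^{16}$ & $l^8p^{12}\delta^6/\epsilon^{16}$ & $l^4p^6\delta^3/\epsilon^8$ & $l^4p^6\delta^3/\epsilon^8$\\
Theorem~\ref{thm:moe} & $l^8\delta^4/\epsilon^6$ & $l^4\delta^2/\epsilon^4$ & $l^2\delta/\epsilon^3$ & $l^2\delta/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Recovering the original statements.} The original theorem asserts the same conclusion with inverse-polynomial failure probability. It takes $N,B,T$ from the first row of Table~\ref{tab}, any $m$ above the listed width, and $\eta=\tilde O(1/(m\,\mathrm{poly}(l,p,\delta,1/\epsilon,\log m)))$. To obtain it, let $\beta=1/\mathrm{poly}(m,n,p,\delta,1/\epsilon)$, so that $\Lambda$ is logarithmic, and set
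\[
R_0=Cl^2\delta\Lambda^3/\epsilon,\qquad \eta=R_0/(mT).
\]
This learning rate has the required form. Our hypotheses become $T\ge\tilde\Omega(l^2\delta/\epsilon)$, $m\ge\tilde\Omega(l^8\delta^4/\epsilon^6)$ and $N\ge\tilde\Omega(l^4\delta^2/\epsilon^4)$, and the first row satisfies all three.

The particular rate $m\eta=\tilde\Theta(\epsilon^4/(l^2p^3\delta^{3/2}))$ chosen inside the original proof also works: take $T=\lceil R_0/(m\eta)\rceil$, which is within the listed number of steps. The CNN statement follows in the same way. As in the original paper, all these conditions are sufficient ones, and no lower bound for the CNN is claimed.

\section{Conclusion}

The generalization guarantees for separate-training pMoE and for the CNN follow from one explicit comparison network and one potential function. Routing enters only through the weight that pooling gives to the discriminative patch. The potential argument uses that the routers are frozen, so joint training would also require control of how the selected patches change over time.

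\begin{thebibliography}{13}

\bibitem[Bansal and Gupta(2017)]{bansal2017}
Bansal, N. and Gupta, A. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

\bibitem[Barron(1993)]{barron1993}
Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem[Cao and Gu(2019)]{cao2019}
Cao, Y. and Gu, Q. Generalization bounds of stochastic gradient descent for wide and deep neural networks. \emph{NeurIPS}, 2019. arXiv:1905.13210.

\bibitem[Chowdhury et~al.(2023)]{chowdhury2023}
Chowdhury, M. N. R., Zhang, S., Wang, M., Liu, S., and Chen, P.-Y. Patch-level routing in mixture-of-experts is provably sample-efficient for convolutional neural networks. \emph{ICML}, 2023. arXiv:2306.04073.

\bibitem[Chowdhury et~al.(2024)]{chowdhury2024}
Chowdhury, M. N. R., et al. A provably effective method for pruning experts in fine-tuned sparse mixture-of-experts. arXiv:2405.16646, 2024.

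\bibitem[Chowdhury et~al.(2026)]{chowdhury2026}
Chowdhury, M. N. R., El Maghraoui, K., Tsai, H., Wang, N., Burr, G. W., Liu, L., and Wang, M. Efficient quantization of mixture-of-experts with theoretical generalization guarantees. arXiv:2604.06515, 2026.

\bibitem[Ji and Telgarsky(2020)]{ji2020poly}
Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020. arXiv:1909.12292.

\bibitem[Ji et~al.(2020)]{ji2020transport}
Ji, Z., Telgarsky, M., and Xian, R. Neural tangent kernels, transportation mappings, and universal approximation. \emph{ICLR}, 2020. arXiv:1910.06956.

\bibitem[Li and Liang(2018)]{li2018learning}
Li, Y. and Liang, Y. Learning overparameterized neural networks via stochastic gradient descent on structured data. \emph{NeurIPS}, 2018. arXiv:1808.01204.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
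McDiarmid, C. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pp.\ 148--188. Cambridge University Press, 1989.

\bibitem[Nitanda et~al.(2019)]{nitanda2019}
Nitanda, A., Chinot, G., and Suzuki, T. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870, 2019.

\bibitem[Riquelme et~al.(2021)]{riquelme2021}
Riquelme, C., et al. Scaling vision with sparse mixture of experts. \emph{NeurIPS}, 2021.

\bibitem[Taylor and Bach(2019)]{taylor2019}
Taylor, A. and Bach, F. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. \emph{COLT}, PMLR 99:2934--2992, 2019.

\bibitem[Zhou et~al.(2022)]{zhou2022}
Zhou, Y., et al. Mixture-of-experts with expert choice routing. \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\textbf{Rescaling.} Put $w_i=\sqrt m\,\theta_i$ and $W=(w_1,\dots,w_m)$. Both networks take the form
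\[
f(W,x)=\sum_{i=1}^m\frac{a_i}{l\sqrt m}\sum_{z\in P_i(x)}\relu(\ip{w_i}{z}),\qquad
\nabla_{w_i}f(W,x)=\frac{a_i}{l\sqrt m}\sum_{z\in P_i(x)}\ind\{\ip{w_i}{z}\ge0\}\,z .
\]
The initial weights $w_i^0$ are standard Gaussian vectors. SGD becomes $W_{t+1}=W_t-hg_t$, where $h=m\eta\le1$ and $g_t$ is the batch average of $\ell'(yf)\,y\nabla f$ at $W_t$. Thus $R=hT$. We write $L(W)=\E_\D\,\ell(yf(W,x))$ and define $\nabla L=\E_\D[\ell'(yf)\,y\nabla f]$. Expectation over the initialization $(a,W_0)$ is denoted by $\E_0$. Recall that $|\ell'|\le1$, $0\le\ell''\le1/4$ and $\ell(b)\le e^{-b}$.

\smallskip
\noindent\textbf{The region visited by SGD.} Besides the Euclidean norm $\|\cdot\|$, we use
\[
\|W\|_a=\max_i\frac{\sqrt m\,\|w_i\|}{|a_i|},\qquad \K=\{W:\|W-W_0\|_a\le R\}.
\]
Since $\|\nabla f\|_a\le1$, we have $\|g_t\|_a\le1$. Hence $W_0,\dots,W_T$ lie in $\K$, whatever the batches are.

\smallskip
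\noindent\textbf{Parameters.} Set $\omega=2\sqrt{\delta\Lambda}$ and $\lambda=16\,l\omega\Lambda$, so that $\lambda^2=1024\,l^2\delta\Lambda^3$. Appendices~\ref{app:thm} and~\ref{app:lemmas} work under the conditions
\begin{equation}\label{eq:work}
R\ge\lambda^2/\epsilon,\qquad \sqrt m\ge R^2/\epsilon,\qquad N\ge R^2\Lambda/\epsilon^2 .
\end{equation}
In particular $\omega\ge4$, $m\ge256$ and $4\le\Lambda\le2\lambda\le R\le\sqrt m$. In those two appendices the routing is fixed, independently of $(a,W_0)$ and of the batches, and satisfies
\begin{equation}\label{eq:half}
\text{the discriminative patch of every $x$ lies in $P_i(x)$ for at least $m/2$ neurons $i$.}
\end{equation}

\section{Proof Sketch}

\textbf{Step 1. (Routing)} The router loss is linear, so up to its initialization each trained router is a multiple of a sample mean. This gives \eqref{eq:half}.

\noindent\textbf{Step 2. (A good network nearby)} The network is almost linear on $\K$ (Lemma~\ref{lem:linear}). The sine detector (Lemma~\ref{lem:detector}) gives a point $W^*\in\K$ with small loss (Lemma~\ref{lem:comparator}).

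\noindent\textbf{Step 3. (Convergence)} The potential $thL(W_t)+\frac12\|W_t-W^*\|^2$ grows slowly, so $L(W_T)$ is small.

\section{Proof of Lemma \ref{lem:router}}

\begin{proof}
Let $\bar z$ be the average of $y\sum_jx^{(j)}$ over the $N_r$ router samples. The trained routers are
\[
v_1=v_1^{(0)}+\eta_rT_r\bar z,\qquad v_2=v_2^{(0)}-\eta_rT_r\bar z .
\]
The irrelevant patches cancel in expectation, so $\E\bar z=(o_1-o_2)/2$. Each term of the average has norm at most $n$. Hence $\E\|\bar z-\E\bar z\|\le n/\sqrt{N_r}$, and replacing one sample moves $\bar z$ by at most $2n/N_r$. By Lemma~\ref{lem:azuma} and the Gaussian tail bound, with probability at least $1-\beta_r$,
\[
\|\bar z-\E\bar z\|=O\big(n\sqrt{\log(2/\beta_r)/N_r}\big),\qquad
\max_s\|v_s^{(0)}\|=O\big(\sigma_r\sqrt{d\log(2/\beta_r)}\big).
\]
For large $C$, this gives $2v_1/(\eta_rT_r)=o_1-o_2+e$ with $\|e\|<(1-\delta_d)/4$. If a patch $q$ has $|\ip{o_1-o_2}{q}|\le(1-\delta_d)/2$, then
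\[
\ip{o_1-o_2+e}{o_1-q}\ge(1-\delta_d)-\tfrac12(1-\delta_d)-2\|e\|>0 .
\]
So at most $l^*-1$ other patches score as high as $o_1$, and expert 1 receives $o_1$. The argument for $o_2$ is symmetric, on the same event.
\end{proof}

\section{Proofs of Theorems \ref{thm:moe} and \ref{thm:cnn}}\label{app:thm}

\begin{proof}
Property \eqref{eq:half} always holds for the CNN. For the pMoE, condition on routers that satisfy the conclusion of Lemma~\ref{lem:router}. We show that \eqref{eq:work} gives test error at most $81\epsilon$ with probability $1-O(\beta)$. Both theorems then follow on dividing $\epsilon$ and $\beta$ by absolute constants, which changes $\Lambda$ by at most a constant factor.

Fix an initialization for which Lemmas~\ref{lem:linear} and~\ref{lem:comparator} hold. Since $\sum_ia_i^2\le4m$, we have $\|\cdot\|\le2\|\cdot\|_a$, and $f(\cdot,x)$ and $L$ are $2$-Lipschitz. In particular $\|\nabla f\|\le2$. Combining \eqref{eq:linear} with $|\ell'|\le1$ and $0\le\ell''\le1/4$ gives, for $W,W+\Delta\in\K$,
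\begin{equation}\label{eq:sandwich}
-\frac{3\epsilon}{R}\|\Delta\|_a\le L(W+\Delta)-L(W)-\ip{\nabla L(W)}{\Delta}\le\frac12\|\Delta\|^2+\frac{3\epsilon}{R}\|\Delta\|_a .
\end{equation}
Define
\[
\Phi_t=th\,L(W_t)+\tfrac12\|W_t-W^*\|^2,\qquad\text{so that}\quad\Phi_0\le8\lambda^2\le8\epsilon R .
\]

\textbf{Drift.} Let $\E_t$ be expectation over the batch of step $t$, given the past, and let $G_t=\nabla L(W_t)$. Then $\E_tg_t=G_t$ and $\E_t\|g_t\|^2\le\|G_t\|^2+4/B$. The upper bound in \eqref{eq:sandwich}, with $\Delta=-hg_t$ and $h\le1$, gives
\[
\E_tL(W_{t+1})\le L(W_t)-\frac h2\|G_t\|^2+\frac{2h^2}{B}+\frac{3\epsilon h}{R}.
\]
The lower bound, with $\Delta=W^*-W_t$, $\|\Delta\|_a\le2R$ and $L(W^*)\le4\epsilon$, gives $\ip{G_t}{W^*-W_t}\le10\epsilon-L(W_t)$. Expanding the square, we obtain
\[
\E_t\tfrac12\|W_{t+1}-W^*\|^2\le\tfrac12\|W_t-W^*\|^2+h\big(10\epsilon-L(W_t)\big)+\frac{h^2}{2}\|G_t\|^2+\frac{2h^2}{B}.
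\]
Multiply the first of these two displays by $(t+1)h\in[h,R]$ and add the second. The total coefficient of $\|G_t\|^2$ is nonpositive. Since $h/B=R/N$ and $R\ge1$,
\begin{equation}\label{eq:drift}
\E_t\Phi_{t+1}\le\Phi_t+h\big(13\epsilon+4R^2/N\big)\le\Phi_t+14\epsilon h .
\end{equation}

\textbf{Fluctuation.} The set $\K$ contains $W^*$ and has Euclidean diameter at most $4R$. So $\Phi_{t+1}$ is a $(2R+4R)$-Lipschitz function of $W_{t+1}\in\K$. Replacing one sample in the batch of step $t$ moves $W_{t+1}$ by at most $4h/B=4R/N$, and hence changes $\Phi_{t+1}$ by at most $24R^2/N$. Revealing the samples one at a time therefore writes $\sum_{t<T}(\Phi_{t+1}-\E_t\Phi_{t+1})$ as a sum of $N$ martingale differences, each bounded by $24R^2/N$.

By Lemma~\ref{lem:azuma} and \eqref{eq:drift}, with probability at least $1-e^{-\Lambda}\ge1-\beta$,
\[
R\,L(W_T)\le\Phi_T\le8\epsilon R+14\epsilon R+24R^2\sqrt{2\Lambda/N}\le56\,\epsilon R .
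\]
Finally, $\Pb_\D[yf(W_T,x)\le0]\le L(W_T)/\log2\le81\epsilon$.
\end{proof}

\section{Lemmas Used to Prove Theorems \ref{thm:moe} and \ref{thm:cnn}}\label{app:lemmas}

\begin{lemma}[Near-linearity]\label{lem:linear}
With probability $1-O(\beta)$ over the initialization, $\sum_ia_i^2\le4m$ and, for all $W,W+\Delta\in\K$,
\begin{equation}\label{eq:linear}
\E_\D\big|f(W+\Delta,x)-f(W,x)-\ip{\nabla f(W,x)}{\Delta}\big|\le\frac{3\epsilon}{R}\|\Delta\|_a .
\end{equation}
\end{lemma}

\begin{proof}
If $|\ip{w_i^0}{z}|>R|a_i|/\sqrt m$, then $\ip{w_i}{z}$ keeps its sign on $\K$, so $\relu(\ip{w_i}{z})$ is linear there. Otherwise its linearization error is at most $\|\Delta_i\|\le\|\Delta\|_a|a_i|/\sqrt m$. So the left side of \eqref{eq:linear} is at most $\|\Delta\|_a\cdot\frac1m\sum_iX_i$, where
\[
X_i=a_i^2\;\E_\D\,\frac1l\sum_{z\in P_i(x)}\ind\big\{|\ip{w_i^0}{z}|\le R|a_i|/\sqrt m\big\}.
\]
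The $X_i$ are independent, do not depend on $W$ or $\Delta$, and satisfy $0\le X_i\le a_i^2$. A standard normal variable lies in $[-b,b]$ with probability at most $b$. Hence $\E_0X_i\le R\,\E|a_i|^3/\sqrt m\le2R/\sqrt m$. Apply Lemma~\ref{lem:mgf} to $(X_i)$ and to $(a_i^2)$. With probability $1-O(e^{-\Lambda})$,
\[
\frac1m\sum_iX_i\le\frac{2R+\Lambda}{\sqrt m}\le\frac{3\epsilon}{R},\qquad
\frac1m\sum_ia_i^2\le1+\frac{\Lambda}{\sqrt m}\le4 .\qedhere
\]
\end{proof}

\begin{lemma}[Sine detector]\label{lem:detector}
Define
\[
u(w)=\sin(\omega\ip{w}{o_1})\,o_1-\sin(\omega\ip{w}{o_2})\,o_2,\qquad
\psi(z)=\E_{w\sim\mathcal{N}(0,I_d)}\big[\ip{u(w)}{z}\,\ind\{\ip{w}{z}\ge0\}\big].
\]
Every patch $z$ of a sample $(x,y)$ satisfies
\[
y\,\psi(z)\ge\frac{\ind\{z\text{ is discriminative}\}}{4\omega}-\frac{1}{16\,l\omega}.
\]
\end{lemma}

\begin{proof}
Let $o$ be a unit vector and $c=\ip{o}{z}$. Write $\ip{w}{o}=c\xi+\sqrt{1-c^2}\,\xi'$, where $\xi=\ip{w}{z}$ and $\xi'$ are independent standard normal variables. Average over $\xi'$, using $\E\sin(A+b\xi')=e^{-b^2/2}\sin A$. This gives
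\[
\psi(z)=H(\ip{o_1}{z})-H(\ip{o_2}{z}),\qquad
H(c)=c\,e^{-\omega^2(1-c^2)/2}\int_0^\infty\sin(c\omega t)\,\varphi(t)\,dt,
\]
where $\varphi$ is the standard normal density. If $1-c^2\ge1/\delta$, then
\[
|H(c)|\le\tfrac12e^{-2\Lambda}\le\frac1{32\,l\omega},
\]
because $e^\Lambda\ge32\,l\sqrt\delta$ and $e^\Lambda\ge\sqrt\Lambda$. By \eqref{eq:delta}, this covers both terms of $\psi(z)$ for an irrelevant patch. For the discriminative patch, $y\psi(z)=H(1)-H(\delta_d)$, and it covers the second term. For the first, integrate by parts twice and use $\int_0^\infty|\varphi''|=2\varphi(1)<1/2$ and $\omega\ge4$:
\[
H(1)=\frac{\varphi(0)}{\omega}-\frac1{\omega^2}\int_0^\infty\sin(\omega t)\,\varphi''(t)\,dt
\ge\frac1\omega\Big(\frac1{\sqrt{2\pi}}-\frac18\Big)\ge\frac1{4\omega}.\qedhere
\]
\end{proof}

\begin{lemma}[Comparison network]\label{lem:comparator}
Define $W^*$ by $w_i^*=w_i^0+\lambda a_iu(w_i^0)/\sqrt m$. Then $\|W^*-W_0\|_a\le2\lambda\le R$, and $L(W^*)\le4\epsilon$ with probability $1-O(\beta)$ over the initialization.
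\end{lemma}

\begin{proof}
The first claim holds because $\|u\|\le2$. For a fixed sample $(x,y)$, consider the linearized margin
\[
Z=y\big(f(W_0,x)+\ip{\nabla f(W_0,x)}{W^*-W_0}\big)=\frac1{\sqrt m}\sum_iX_i,
\]
whose independent terms are
\[
X_i=\frac yl\sum_{z\in P_i(x)}\Big(a_i\ip{w_i^0}{z}+\frac{\lambda a_i^2}{\sqrt m}\ip{u(w_i^0)}{z}\Big)\ind\{\ip{w_i^0}{z}\ge0\}.
\]
Since $\E a_i=0$ and $\E a_i^2=1$, Lemma~\ref{lem:detector} and \eqref{eq:half} give
\[
\E_0Z=\frac{\lambda}{ml}\sum_i\sum_{z\in P_i(x)}y\,\psi(z)\ge\lambda\Big(\frac1{8\,l\omega}-\frac1{16\,l\omega}\Big)=\Lambda .
\]
As $2\lambda\le\sqrt m$, we have $|X_i|\le\frac32a_i^2+\frac1{2l}\sum_{z\in P_i(x)}\ip{w_i^0}{z}^2$. So Lemma~\ref{lem:mgf} applies to $(-X_i)$ and yields
\[
\E_0\,\ell(Z)\le\E_0e^{-Z}=O(e^{-\Lambda})=O(\epsilon\beta).
\]
By Fubini's theorem and Markov's inequality, $\E_\D\,\ell(Z)\le\epsilon$ with probability $1-O(\beta)$. When \eqref{eq:linear} also holds, $L(W^*)\le\E_\D\,\ell(Z)+3\epsilon\le4\epsilon$.
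\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Azuma--Hoeffding; see \citealp{mcdiarmid1989}]\label{lem:azuma}
If $D_1,\dots,D_N$ are martingale differences with $|D_k|\le c$, then $\Pb[\sum_kD_k>c\sqrt{2Nb}]\le e^{-b}$ for every $b>0$. If a function $F$ of independent variables changes by at most $c$ when any one variable is replaced, then revealing the variables in order writes $F-\E F$ as a sum of such differences, one for each variable.
\end{lemma}

\begin{lemma}[A standard exponential moment bound]\label{lem:mgf}
Let $X_1,\dots,X_m$ be independent, with $m\ge256$. Suppose that $|X_i|\le2Y_i$, where $Y_i$ is a convex combination of squares of standard normal variables, which may be dependent. Then $S=m^{-1/2}\sum_iX_i$ satisfies $\E e^S=O(e^{\E S})$ with an absolute constant. In particular, $\Pb[S>\E S+\Lambda]=O(e^{-\Lambda})$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E e^{|X_i|/8}\le\E e^{\xi^2/4}=\sqrt2$, where $\xi$ is standard normal. The inequality $e^b\le1+b+b^2e^{|b|}$ then gives
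\[
\E e^{X_i/\sqrt m}\le1+\frac{\E X_i}{\sqrt m}+\frac{\E[X_i^2e^{|X_i|/16}]}{m}\le\exp\Big(\frac{\E X_i}{\sqrt m}+\frac{O(1)}m\Big).
\]
Multiplying over $i$ proves the first claim, and Markov's inequality gives the second.
\end{proof}

\end{document}
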